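\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\bs}{\boldsymbol}
\newcommand{\efq}{\mathbb{F}_q}
\newcommand{\bA}{\bs{A}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ph}{\varphi}

\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\kl}{KL}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem*{remark}{Remark}

\title[A lower bound on the entropy of a product]{A lower bound on the
entropy of a product determined up to a function of each factor on
$\mathbb{F}_q^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\bA,\bK$ be independent and uniform on $\efq^n$, and let
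$f,g\colon\efq^n\to\efq^n$ be arbitrary. For odd $q$, the least possible
Shannon entropy of $f(\bA)+g(\bK)+(K_1A_1,\ldots,K_nA_n)$ is shown to be
exactly $n(\log_2 q-1+1/q)$. The main result is that for even $q$ the
entropy exceeds this value by at least $cn(\log_2 q)/q$, where $c>0$ is
absolute. Consequently, Zamir's sum-product dirty multiple-access channel
with independent uniform states has sum capacity $1-1/q$ if and only if
$q$ is odd. For even $q\to\infty$ the sum capacity is at least
$0.131-o(1)$; its exact value for even $q$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bA$ and $\bK$ be independent and uniformly distributed over
$\efq^n$, and write $\bK\odot\bA:=(K_1A_1,\ldots,K_nA_n)$. One party sees
$\bA$, another sees $\bK$, and each may add to the product any function
of what it sees. The outcome is
\begin{equation}\label{eq:Z}
\bZ:=f(\bA)+g(\bK)+\bK\odot\bA,\qquad f,g\colon\efq^n\to\efq^n .
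\end{equation}
How small can the entropy of $\bZ$ be? When $q$ is odd, the parties can
complete the square and get $Z_i=(A_i+K_i)^2/2$. Can they do better by
mixing the coordinates? And in characteristic 2, where the square cannot
be completed, can long blocks make up for it?

With $H$ denoting Shannon entropy,\footnote{Throughout, $\log$ is to the
base 2, and all constants implied by $O(\cdot)$ are absolute. We write
$\bZ_{<i}$ for $(Z_1,\ldots,Z_{i-1})$, and similarly for other ranges.}
these are questions about
$$
C(q):=\sup_{n,f,g}\Big(\log q-\frac1n H(\bZ)\Big).
$$

The quantity $C(q)$ is a channel capacity. In his study of the limits of
structured codes, Zamir \cite{Zamir} introduced the {\it sum-product
dirty multiple-access channel}, whose output is $X_1+X_2+S_1S_2\in\efq$.
Here $X_j$ is the unconstrained input of encoder $j$, who knows the whole
sequence of states $S_j$ in advance, and the decoder knows neither state.
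For independent, uniform and memoryless states, the capacity region
(for average error probability) is the triangle $R_1+R_2\leq C(q)$.
Indeed, once the messages are fixed the output block has the form
(\ref{eq:Z}), so that Fano's inequality gives the converse. In the other
direction, encoders that add $f$ and $g$ to their codewords create a
multiple-access channel on $\efq^n$ with additive noise $\bZ$, whose
capacity region is the triangle with sum rate $n\log q-H(\bZ)$.

Shany and Zamir \cite{SZ} proved that
$H(\bZ|\bK)\geq n\log q-n\log(2-1/q)$, and hence that
$C(q)\leq\log(2-1/q)$. They also showed that coordinatewise squaring
gives $H(\bZ|\bK)=n(\log q-1+1/q)$ for both parities of $q$. Conditioning
on $\bK$ amounts to handing the second state to the decoder, and we know
of no earlier upper bound on $C(q)$ that does not do so. For the binary
channel with additive states and weight-constrained inputs, the capacity
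region was found by Philosof and Zamir \cite{PZ}, and there the bound
obtained by removing one of the states is tight. Inner bounds for general
channels with distributed states appear in \cite{PP}. The variable $\bZ$
also occurs in the theory of games: $\pr(\bZ=0)$ is the winning
probability in the $n$-fold repetition of the game $\mathrm{CHSH}_q$,
whose connection with incidence geometry is studied in \cite{BS}.

The main result of this note is the first of the following two theorems.
Together they show that the answer depends on the characteristic.

\begin{theorem}\label{thm:even}
There is an absolute constant $c>0$ such that for all even $q$, all
$n\geq1$ and all $f,g$,
$$
\frac1nH(\bZ)\geq\log q-\Big(1-\frac1q\Big)+c\,\frac{\log q}{q}.
$$
Thus $C(q)\leq 1-1/q-c(\log q)/q$ for all even $q$.
\end{theorem}

\begin{theorem}\label{thm:odd}
Let $q$ be odd. Then $C(q)=1-1/q$, and the supremum is attained for every
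$n$ by completing the square. Moreover, for every $\varepsilon>0$ there
is $\delta=\delta(q,\varepsilon)>0$ with the following property. If
$H(\bZ)\leq n(\log q-1+1/q+\delta)$, then for all but at most
$\varepsilon n$ indices $i$ there are $\alpha\in\efq^*$, $\beta\in\efq$
and $t\colon\efq^{i-1}\to\efq$ such that
\begin{equation}\label{eq:square}
Z_i=\frac{(2\alpha A_i+K_i+\beta)^2}{4\alpha}+t(\bZ_{<i})
\end{equation}
with probability at least $1-\varepsilon$.
\end{theorem}

We will see that $H(\bZ|\bK)\geq n(\log q-1+1/q)$ for every $q$, so that
the minimum of the conditional entropy is blind to the characteristic.
For odd $q$, hiding $\bK$ from the decoder therefore costs nothing. For
even $q$ it has a positive cost that no block length removes. However,
the capacity does not collapse:

\begin{proposition}\label{prop:lower}
As $q\to\infty$ through powers of $2$,
$$
C(q)\geq\frac43-\frac{5}{6\ln2}-o(1)=0.131\ldots-o(1).
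$$
\end{proposition}

The idea behind Theorem \ref{thm:even} is as follows. If $f$ is nearly
optimal, then, given the earlier coordinates, a typical $f_i$ is nearly a
function of $A_i$ whose graph is nearly an oval. In characteristic 2 an
oval has a nucleus. This yields an exceptional value of $K_i$ for which
$Z_i$ is spread over the whole field rather than over half of it. If
$\bZ$ is nearly independent of $\bK$, then $\bZ_{<i}$ must announce when
this value occurs. But the announcement itself reveals too much about
$\bK$.

\section{Random lines in the plane}

Put $\gamma:=1-1/q$. We write $d(P,Q)$ for total variation distance and
$\kl(P\|Q)$ for relative entropy. We use the standard inequalities
$d(P,Q)\leq\sqrt{\kl(P\|Q)}$ and, for any set $B$,
\begin{eqnarray}
Q(B)&\leq&2P(B)+2\kl(P\|Q),\label{eq:kl1}\\
\kl(P\|Q)&\geq&P(B)\log\frac{P(B)}{eQ(B)}.\label{eq:kl2}
\end{eqnarray}
Here (\ref{eq:kl1}) follows from
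$(\sqrt{P(B)}-\sqrt{Q(B)})^2\leq\kl(P\|Q)$, and (\ref{eq:kl2}) from data
processing.

For $\ph\colon\efq\to\efq$ and $k,y\in\efq$, call
$R_{k,y}:=\{a:\ph(a)+ka=y\}$ a {\it fiber}, and let $N(k,y)=N_\ph(k,y)$
be its size. Any two distinct elements of $\efq$ lie together in exactly
one of the $q^2$ fibers. Let
$$
T(\ph):=\sum_{k,y:\,N(k,y)\geq3}N(k,y)\big(N(k,y)-1\big)
$$
be the number of ordered pairs whose fiber contains a third element.
Since $\sum N=q^2$ and $\sum N(N-1)=q(q-1)$, the number of fibers of size
1 is $q+\sum_{N\geq3}N(N-2)$. Hence
\begin{equation}\label{eq:oddcount}
|\{(k,y):N(k,y)\text{ is odd}\}|\leq q+T(\ph).
\end{equation}
Let $\nu_\ph$ be the uniform distribution on the graph of $\ph$.

Now let $(A,X)$ be a random element of $\efq^2$, and let $K$ be uniform
on $\efq$ and independent of it. The {\it $k$th slice} of the law of
$(A,X)$ is the law of $X+kA$, and its {\it defect} is
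$$
D:=\gamma-H(A)+H(X+KA|K).
$$

\begin{lemma}\label{lem:one}
For any $q$ we have $D\geq0$ and $\log q-H(A)=O(D\log q)$. Moreover,
there is $\ph\colon\efq\to\efq$ such that
\begin{enumerate}[(a)]
\item $T(\ph)=O(q^2D)$;
\item $\pr\big(N_\ph(K,X+KA)=0\big)\leq D$;
\item the law of $(A,X)$ is within distance $O(\sqrt D)$ of $\nu_\ph$.
\end{enumerate}
In particular, $H(X|A)=O(D^{1/4}\log q)$.
\end{lemma}

\begin{proof}
Let $r_a:=\pr(A=a)$ and $\rho:=1-(\sum_a\sqrt{r_a})^2/q\geq0$. For
$R\subseteq\efq$, put $r_R:=\sum_{a\in R}r_a$ and
$$
\Gamma(R):=\sum_{a,b\in R,\ a\neq b}\sqrt{r_ar_b}
-\sum_{a\in R}r_a\log\frac{r_R}{r_a},
$$
where the first sum is over ordered pairs. We claim that $\Gamma$ is
monotone, and hence nonnegative. Let $h$ be the binary entropy function
and $J(s,t):=(s+t)h(s/(s+t))$. Adding an element $b$ to $R$ increases the
second sum by $J(r_R,r_b)$. The function $J(\cdot,t)$ is concave and
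vanishes at 0, so it is subadditive. Since $h(p)\leq2\sqrt{p(1-p)}$, we
get $J(r_R,r_b)\leq\sum_{a\in R}2\sqrt{r_ar_b}$, which is the increase of
the first sum.

Let $\Phi$ be a random function, independent of $(A,K)$, such that
$\Phi(a)$ has the law of $X$ given $A=a$ whenever $r_a>0$. Let $P_k$ be
the law of $X+kA$ and $P_k^\ph$ the law of $\ph(A)+kA$. Then
$P_k=\ex P_k^\Phi$, and so
$H(P_k)=\ex\big[H(P_k^\Phi)+\kl(P_k^\Phi\|P_k)\big]$. As each pair lies
in one fiber, for every $\ph$ we have
$$
\frac1q\sum_k\big(H(A)-H(P_k^\ph)\big)
=\gamma-\rho-\frac1q\sum_{k,y}\Gamma(R_{k,y}).
$$
Therefore, with the fibers taken for $\Phi$,
\begin{equation}\label{eq:defect}
D=\rho+\ex\Big[\frac1q\sum_{k,y}\Gamma(R_{k,y})
+\frac1q\sum_k\kl(P_k^\Phi\|P_k)\Big].
\end{equation}
All terms are nonnegative. Hence $D\geq0$, and
\begin{equation}\label{eq:hell}
\frac1q\sum_a(\sqrt{qr_a}-1)^2=2-2\sqrt{1-\rho}\leq2D.
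\end{equation}
The ratio $(x\ln x-x+1)/(\sqrt x-1)^2$ extends continuously to
$[0,\infty)$ and is asymptotic to $\ln x$, so it is $O(\log q)$ on
$[0,q]$. Substituting $x=qr_a$ and averaging over $a$ gives
$\log q-H(A)=O(D\log q)$.

Fix a value $\ph$ of $\Phi$ for which the bracket in (\ref{eq:defect}) is
at most $D$.

(a) Call $a$ {\it bad} if $|qr_a-1|>1/20$, and {\it good} otherwise. By
(\ref{eq:hell}), the number $m_0$ of bad elements is $O(qD)$. Suppose
that a fiber $R$ has $m\geq3$ good elements. By monotonicity, and since
$\log m\leq0.8(m-1)$,
$$
\Gamma(R)\geq\frac{0.95\,m(m-1)-1.05\,m\log m}{q}\geq\frac{m(m-1)}{10q}.
$$
Such fibers thus contain at most $10q^2D$ ordered pairs of good elements.
Any other pair counted by $T(\ph)$ either has a bad member, or consists
of the only two good elements of a fiber with a bad element. There are at
most $2qm_0$ ordered pairs of each kind.

(b) Let $\Sigma_k:=\{y:N(k,y)>0\}$. Since $P_k^\ph(\Sigma_k)=1$, we have
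$$
1-P_k(\Sigma_k)\leq-\log P_k(\Sigma_k)\leq\kl(P_k^\ph\|P_k),
$$
and it remains to average over $k$.

(c) We may assume that $D\leq1$. Let $A_0$ be uniform and independent of
$K$. By (\ref{eq:hell}), the laws of $A$ and $A_0$ are within
$O(\sqrt D)$. By the choice of $\ph$, so are the laws of $(K,X+KA)$ and
$(K,\ph(A_0)+KA_0)$. For any $(a,x)$,
$$
\frac1q\sum_kN(k,x+ka)=\gamma+1_{\{x=\ph(a)\}},
$$
because each $b\neq a$ lies in $R_{k,x+ka}$ for exactly one $k$. Hence
\begin{eqnarray*}
\gamma+\pr(X=\ph(A))&\geq&\ex\min\{N(K,X+KA),2\}\\
&\geq&\ex\min\{N(K,\ph(A_0)+KA_0),2\}-O(\sqrt D)\\
&\geq&\gamma+1-T(\ph)/q^2-O(\sqrt D).
\end{eqnarray*}
So $p:=\pr(X\neq\ph(A))=O(\sqrt D)$, which proves (c). Finally, Fano's
inequality gives $H(X|A)\leq h(p)+p\log q\leq3\sqrt p\,\log q$.
\end{proof}

We need three known results on the projective plane $\mathrm{PG}(2,q)$.
An {\it oval} is a set of $q+1$ points of which no three are collinear.
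A set is of {\it even type} if every line meets it in an even number of
points.
\begin{itemize}
\item (Segre \cite{Segre}) For odd $q$, every oval is a conic.
\item (Qvist; see \cite[Ch.~8]{Hir}) For even $q$, the $q+1$ tangents of
an oval pass through one point, its {\it nucleus}.
\item (Sz\H{o}nyi and Weiner \cite{SW}) Let $q>16$ be even. Suppose that
exactly $s$ lines meet a point set $M$ in an odd number of points, where
$s<(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor)$. Then there is a
set $M'$ of even type with $|M\triangle M'|=\lceil s/(q+1)\rceil$.
\end{itemize}

\begin{lemma}\label{lem:geom}
Let $\ph\colon\efq\to\efq$.
\begin{enumerate}[(a)]
\item If $q$ is odd and $T(\ph)=0$, then $\ph$ is a polynomial of degree
$2$.
\item If $q$ is even and $T(\ph)=0$, then $a\mapsto\ph(a)+ka$ is a
permutation for one value of $k$, and is two-to-one for all others.
\item If $q$ is even and sufficiently large and $T(\ph)\leq q^{5/4}$,
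then for some $k$ this map takes at least $q-q^{1/4}-2$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ consist of the graph of $\ph$ in the $(a,x)$-plane together with
the point at infinity $O$ of the vertical lines. The line $x+ka=y$ meets
$M$ in $N(k,y)$ points, each vertical line meets it in two points, and
the line at infinity meets it only in $O$.

If $T(\ph)=0$, then $M$ is an oval tangent to the line at infinity at
$O$. For odd $q$ it is therefore a parabola, which gives (a). For even
$q$ its nucleus is a point at infinity other than $O$, and the
corresponding $k$ gives a permutation. By (\ref{eq:oddcount}) there are
no further fibers of size 1, which gives (b).

For (c), we have $s\leq q+1+q^{5/4}$ by (\ref{eq:oddcount}). So there is
$M'$ of even type with $j:=|M\triangle M'|\leq q^{1/4}+2<q$. Some
vertical line contains exactly one affine point of $M'$, and hence
$O\in M'$. The line at infinity must then contain another point of $M'$,
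which is the common point of the lines $x+ka=y$ for some $k$. Each of
these $q$ lines contains an affine point of $M'$, so at least $q-j$ of
them contain a point of $M$.
\end{proof}

\section{From blocks to single coordinates}

In this section $q$ is arbitrary. Given $n,f,g$, define $\Delta$ by
$$
H(\bZ)=n(\log q-\gamma+\Delta).
$$
Put $\bX:=f(\bA)$, $\bX':=g(\bK)$, $\bY:=\bX+\bK\odot\bA$, and
$$
U_i:=(\bY_{<i},\bK_{<i}),\qquad W_i:=(\bA_{<i},\bX_{<i}),\qquad
W_i':=(\bK_{<i},\bX'_{<i}).
$$
Note that $U_i$ is a function of $(W_i,\bK_{<i})$, and that $\bZ_{<i}$ is
a function of $(W_i,W_i')$. Let $\mu_i$ and $\lambda_i$ be the
conditional laws of $(A_i,X_i)$ given $U_i$ and given $W_i$,
respectively. Let $D_i$ be the defect of $\mu_i$, and let $\ph_i$ be the
function that Lemma \ref{lem:one} provides for $\mu_i$. Thus $\mu_i$,
$D_i$ and $\ph_i$ are functions of $U_i$.

The telescoping sum in the next proof is the one from the converse of
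Gel'fand and Pinsker \cite{GP}. Conditioning each party on its own
earlier inputs and outputs, which keeps the parties independent, is
familiar from parallel repetition \cite{Raz}.

\begin{lemma}\label{lem:block}
We have $H(\bZ|\bK)\geq n(\log q-\gamma)$, and hence $\Delta\geq0$. With
$\eta:=(\Delta\log q)^{1/4}\log q$, the following bounds hold on average
over $i\in\{1,\ldots,n\}$:
\begin{eqnarray}
\ex D_i&=&O(\Delta\log q),\label{eq:b1}\\
I(A_i;W_i)+I(K_i;W_i')&=&O(\eta),\label{eq:b2}\\
I(Z_i;\bK|\bZ_{<i})+I(K_i;\bZ_{<i})&=&O(\Delta).\label{eq:b3}
\end{eqnarray}
Also, for every $i$,
\begin{equation}\label{eq:b4}
\ex d(\mu_i,\nu_{\ph_i})+\ex d(\lambda_i,\nu_{\ph_i})
=O\Big(\sqrt{\ex D_i}+\sqrt{I(A_i;W_i)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $V_i:=(U_i,\bA_{>i})$, and let $D_i^*$ be the defect of the law of
$(A_i,X_i)$ given $V_i$. Since $\bK_{\geq i}$ is independent of
$(\bA,U_i)$,
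\begin{multline*}
H(\bY_{\leq i},\bA_{>i}|\bK)-H(\bY_{<i},\bA_{\geq i}|\bK)\\
=H(Y_i|V_i,K_i)-H(A_i|V_i)=\ex D_i^*-\gamma .
\end{multline*}
Summing over $i$ gives
$H(\bZ|\bK)=H(\bY|\bK)=n(\log q-\gamma)+\sum_i\ex D_i^*$. This proves the
first assertion, and shows that
\begin{equation}\label{eq:budget}
\sum_i\ex D_i^*+I(\bZ;\bK)=n\Delta .
\end{equation}
Both $\sum_iI(Z_i;\bK|\bZ_{<i})$ and $\sum_iI(K_i;\bZ)$ are at most
$I(\bZ;\bK)$, the latter because the $K_i$ are independent. This gives
(\ref{eq:b3}).

Next, $\sum_iH(Y_i|U_i,K_i)=H(\bY|\bK)\leq H(\bZ)$ and
$H(A_i|U_i)\geq H(A_i|V_i)$. By Lemma \ref{lem:one} and
(\ref{eq:budget}),
$$
\sum_i\ex D_i\leq n\Delta+\sum_i\big(\log q-H(A_i|V_i)\big)
=O(n\Delta\log q),
$$
which is (\ref{eq:b1}).

Since $\bX$ is a function of $\bA$, the chain rule gives
$$
n\log q=H(\bA,\bX)=\sum_i\big(H(A_i|W_i)+H(X_i|A_i,W_i)\big).
$$
Using the independence of $\bK$ and $\bA$, we get
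$$
\sum_iI(A_i;W_i)=\sum_iH(X_i|A_i,W_i,\bK_{<i})\leq\sum_iH(X_i|A_i,U_i).
$$
The last sum is $O(n\eta)$ by Lemma \ref{lem:one}, (\ref{eq:b1}) and
Jensen's inequality. Exchanging the roles of the parties leaves $\Delta$
unchanged and gives the other half of (\ref{eq:b2}).

The first term of (\ref{eq:b4}) is bounded by Lemma \ref{lem:one}(c). For
the second, $\lambda_i$ is also the law of $(A_i,X_i)$ given
$(W_i,\bK_{<i})$, and this pair determines $\ph_i$. The distance from
$\lambda_i$ to $\nu_{\ph_i}$ is at most the mass of $\lambda_i$ outside
the graph of $\ph_i$ plus the distance of its first marginal from
uniform. Hence its expectation is at most
$\pr(X_i\neq\ph_i(A_i))+\sqrt{I(A_i;W_i)}$, and Lemma \ref{lem:one}(c)
applies again.
\end{proof}

\section{Proof of Theorem \ref{thm:even}}

Suppose that the theorem is false. Then there is a sequence of quadruples
$(q,n,f,g)$ with $q$ even and
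$$
\Delta=o\Big(\frac{\log q}{q}\Big).
$$
Passing to a subsequence, we may assume that either $q$ is constant or
$q\to\infty$. All limits below are along this sequence. In both cases
$\Delta\log q\to0$ and $\eta\to0$, and in the second case
$\eta\leq q^{-1/4+o(1)}$.

By Markov's inequality, for each member of the sequence we can fix one
index $i$ that satisfies (\ref{eq:b1})--(\ref{eq:b3}). We drop this index
from $W_i,W_i',\mu_i,\lambda_i,\ph_i$. Let $P$ be the law of $Z_i$ given
$(\bZ_{<i},\bK)$, and let $Q$ be its law given $\bZ_{<i}$. Then
\begin{equation}\label{eq:PQ}
\ex\kl(P\|Q)=I(Z_i;\bK|\bZ_{<i})=O(\Delta).
\end{equation}
Given $\bK$, the vectors $\bZ$ and $\bY$ differ by the known vector
$\bX'$. So $P$ is the $K_i$th slice of $\mu$, translated by $X_i'$.

If $q\to\infty$, put $\theta:=q^{-1/50}$. If $q$ is constant, choose
$\theta>0$ with $\theta\to0$ and $\Delta/\theta\to0$. Let $\cF$ be the
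event that
$$
Q(z)\geq\theta/q\quad\text{for at least $3q/4$ values of $z$}.
$$
This event is determined by $\bZ_{<i}$.

\medskip\noindent{\it Step 1: an exceptional value that depends only on
$W$.} By Lemma \ref{lem:one}(a) and (\ref{eq:b1}),
\begin{equation}\label{eq:ET}
\ex T(\ph)=O(q^2\Delta\log q)=o(q\log^2q).
\end{equation}
So, with probability $1-o(1)$, we have $T(\ph)=0$ if $q$ is constant, and
$T(\ph)\leq q^{5/4}$ if $q\to\infty$. The distance of a slice of
$\nu_\ph$ from uniform is the fraction of $\efq$ that it misses. By Lemma
\ref{lem:geom}, with probability $1-o(1)$ some slice of $\nu_\ph$ is
therefore within $o(1)$ of uniform.

Let $\kappa=\kappa(W)$ be the index of a slice of $\lambda$ that is
closest to uniform. Let $\cG$ be the event that the $\kappa$th slice of
$\mu$ is within $1/8$ of uniform. By (\ref{eq:b4}), the distances between
$\mu$, $\lambda$ and $\nu_\ph$ tend to 0 in probability. Passing to a
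slice does not increase distance, so $\pr(\cG)\to1$. Both $\kappa$ and
$\cG$ are determined by $(\bA,\bK_{<i})$, which is independent of $K_i$.
Hence
\begin{equation}\label{eq:G}
\pr(K_i=\kappa,\ \cG)=\frac{1-o(1)}{q}.
\end{equation}

\medskip\noindent{\it Step 2: the exceptional value is announced by
$\cF$.} Suppose that $K_i=\kappa$, that $\cG$ occurs, and that $\cF$ does
not. The set $B:=\{z:Q(z)<\theta/q\}$ has more than $q/4$ elements, so
that $P(B)\geq1/8$, while $Q(B)\leq\theta$. By (\ref{eq:kl2}), for small
$\theta$,
$$
\kl(P\|Q)\geq\frac18\log\frac1{8e\theta}.
$$
By (\ref{eq:PQ}), this has probability $O(\Delta/\log(1/\theta))$, which
is $o(1/q)$ in both cases. Together with (\ref{eq:G}), this gives
\begin{equation}\label{eq:announce}
\pr(K_i=\kappa,\ \cF)\geq\frac{1-o(1)}{q}.
\end{equation}

\medskip\noindent{\it Step 3: an upper bound on $\pr(\cF)$.} Now let
$$
B:=\{z:N_\ph(K_i,z-X_i')=0\},
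$$
a set determined by $(\bZ_{<i},\bK)$. By Lemma \ref{lem:one}(b) and
(\ref{eq:b1}), $\ex P(B)=O(\Delta\log q)$. By (\ref{eq:kl1}) and
(\ref{eq:PQ}), also $\ex Q(B)=O(\Delta\log q)$. If $\cF$ occurs and
$|B|\geq0.4q$, then $Q(B)\geq0.15\,\theta$. Hence
$$
\pr(\cF)\leq\pr(|B|<0.4q)+O(\Delta\log q/\theta).
$$
The event $|B|<0.4q$ says that $\ph(a)+K_ia$ takes more than $0.6q$
values, and $K_i$ is independent of $\ph$. For constant $q$, its
probability is $1/q+o(1)$ by Lemma \ref{lem:geom}(b). In general, a map
on $\efq$ with more than $0.6q$ values has more than $0.2q$ fibers of
size 1. By (\ref{eq:oddcount}), this happens for at most $5+5T(\ph)/q$
values of $K_i$. Using (\ref{eq:ET}), we conclude that
\begin{equation}\label{eq:rare}
\pr(\cF)\leq\begin{cases}1/q+o(1)&\text{if $q$ is constant,}\\
q^{-1+1/50+o(1)}&\text{if $q\to\infty$.}\end{cases}
\end{equation}

\medskip\noindent{\it Step 4: the announcement is too informative.} Let
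$\pi$ be the law of $K_i$ given $W'$. Since $\bA$ and $\bK$ are
independent, $\pi$ is also the law of $K_i$ given $(W,W')$, and it is
independent of $\kappa$. By (\ref{eq:b2}),
$\ex\sum_k|\pi(k)-1/q|=O(\sqrt\eta)$. Both $\kappa$ and $\cF$ are
determined by $(W,W')$. So for any fixed $L\subsetneq\efq$,
\begin{eqnarray}
\pr(K_i=\kappa\notin L,\ \cF)
&=&\ex\big[\pi(\kappa)1_{\{\kappa\notin L\}}1_{\cF}\big]\nonumber\\
&\leq&\frac{\pr(\cF)}q+O(\sqrt\eta)\max_{k\notin L}\pr(\kappa=k).
\label{eq:light}
\end{eqnarray}

If $q$ is constant, take $L=\emptyset$. By (\ref{eq:rare}), the right-hand
side is at most $1/q^2+o(1)$, contradicting (\ref{eq:announce}).

If $q\to\infty$, take $L:=\{k:\pr(\kappa=k)\geq q^{-9/10}\}$, so that
$|L|\leq q^{9/10}$. The right-hand side of (\ref{eq:light}) is then at
most $o(1/q)+q^{-1/8-9/10+o(1)}=o(1/q)$. By (\ref{eq:announce}),
eventually
$$
p:=\pr(K_i\in L,\ \cF)\geq\frac1{2q}.
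$$
Under the product of the laws of $K_i$ and $\bZ_{<i}$, the same event has
probability
$$
p_0:=\frac{|L|}{q}\pr(\cF)\leq q^{-1.08+o(1)}.
$$
By (\ref{eq:kl2}),
$$
I(K_i;\bZ_{<i})\geq p\log\frac{p}{ep_0}\geq(0.04-o(1))\frac{\log q}{q}.
$$
This contradicts (\ref{eq:b3}), and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:odd}}

Lemma \ref{lem:block} gives $C(q)\leq\gamma$. If $S$ is uniform on $\efq$
and $\alpha\neq0$, then $\alpha S^2+\tau$ takes the value $\tau$ with
probability $1/q$, and $(q-1)/2$ other values with probability $2/q$
each. Its entropy is $\log q-\gamma$. Thus $X_i=A_i^2/2$ and
$X_i'=K_i^2/2$ attain the bound.

Suppose that the second assertion fails for some $\varepsilon$. Then
there is a sequence of triples $(n,f,g)$ with $\Delta\to0$, each having
more than $\varepsilon n$ indices at which the conclusion fails. By
Markov's inequality, we can choose such an index $i$ so that the
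left-hand sides of (\ref{eq:b1})--(\ref{eq:b3}) tend to 0, and so does
the analog of (\ref{eq:b1}) with the parties exchanged. Below, ``almost
always'' means with probability $1-o(1)$.

Almost always $T(\ph_i)=0$, so that $\ph_i$ has degree 2 by Lemma
\ref{lem:geom}(a). Distinct distributions $\nu_\ph$ are at distance at
least $1/q$. By (\ref{eq:b4}), $\ph_i$ therefore almost always equals the
polynomial
$$
\ph(a)=\alpha a^2+\beta a+\sigma,\qquad\alpha\neq0,
$$
for which $\nu_\ph$ is closest to $\lambda_i$. Its coefficients are
functions of $W_i$, and almost always $X_i=\ph(A_i)$. In the same way,
almost always $X_i'=\ph'(K_i)$, where $\ph'$ is a polynomial of degree 2
determined by $W_i'$. Put
$$
\tau:=\sigma+X_i'-\frac{(K_i+\beta)^2}{4\alpha}.
$$
Then almost always $Z_i=(2\alpha A_i+K_i+\beta)^2/(4\alpha)+\tau$.

By (\ref{eq:b4}), the law of $Z_i$ given $(\bZ_{<i},\bK)$ is almost
always within $o(1)$ of the law of $\alpha S^2+\tau$ (with $\alpha,\tau$
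regarded as constants). By (\ref{eq:b3}), the same holds for the law of
$Z_i$ given $\bZ_{<i}$. Let $t(\bZ_{<i})$ be a point whose mass under the
latter law is closest to $1/q$. Then almost always $\tau=t(\bZ_{<i})$.

It remains to replace $\alpha$ and $\beta$ by constants. The polynomials
$$
\ph'(k)\qquad\text{and}\qquad
\frac{(k+\beta)^2}{4\alpha}+t(\bZ_{<i})-\sigma
$$
are determined by $(W_i,W_i')$, and almost always agree at $k=K_i$. By
(\ref{eq:b2}), the law of $K_i$ given $(W_i,W_i')$ almost always gives
mass at least $1/(2q)$ to every point. So the two polynomials almost
always agree on all of $\efq$ and, as $q\geq3$, have the same
coefficients. Hence $(\alpha,\beta)$, a function of $W_i$, almost always
equals a function of the independent variable $W_i'$. Fixing the best
value of $W_i'$, we see that it almost always equals a constant. Thus
(\ref{eq:square}) holds almost always, contrary to the choice of $i$.
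\qed

\section{Proof of Proposition \ref{prop:lower}}

For even $q$ the group $\efq^*$ has no quadratic character. We use the
parity of the discrete logarithm as an approximate substitute. Let
$\zeta$ generate $\efq^*$, and define
$\ell\colon\efq\to\mathbb{F}_2$ by $\ell(0):=0$ and
$\ell(\zeta^j):=j\bmod2$ for $0\leq j\leq q-2$. Take $n=1$ and
$f=g=u\ell$, where $u\in\efq$ is to be chosen. Then
$q\pr(Z=z)=w_0(z)+w_1(z+u)$, where
$$
w_b(z):=q\pr\big(KA=z,\ \ell(A)+\ell(K)=b\big)\in[0,2].
$$

Let $0\leq s\leq q-2$. Of the pairs of exponents $(j,j')$ with
$\zeta^{j+j'}=\zeta^s$, exactly $s+1$ have $j+j'=s$. The other $q-2-s$
have $j+j'=s+q-1$, which is of the opposite parity. Hence
$$
w_b(\zeta^s)=\begin{cases}(s+1)/q&\text{if $s\equiv b\pmod2$,}\\
(q-2-s)/q&\text{otherwise.}\end{cases}
$$
So for each $b$, and for uniform $z$, the law of $w_b(z)$ tends to the
uniform law on $[0,1]$ as $q\to\infty$.

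With $\psi(x):=x\log x$, we have
$$
\log q-H(Z)=\frac1q\sum_z\psi\big(w_0(z)+w_1(z+u)\big).
$$
If $z$ and $u$ are independent and uniform, then so are $z$ and $z+u$.
The average of the last expression over $u$ therefore tends to
$$
\int_0^1\!\!\int_0^1\psi(x+y)\,dx\,dy
=\int_0^1x\psi(x)\,dx+\int_1^2(2-x)\psi(x)\,dx
=\frac43-\frac5{6\ln2}.
$$
Some $u$ does at least as well as the average. \qed

\begin{remark}
{\rm
In characteristic 2, blocks can do strictly better than single letters,
so Theorem \ref{thm:even} is not a consequence of additivity in $n$. For
$q=2$ and $n=1$, every choice of $f,g$ gives $H(Z)=h(1/4)=0.811\ldots$.
For $n=2$, the choice $f(\bA)=(A_1A_2,0)$ and $g(\bK)=(0,K_1K_2)$ gives
$\bZ=(A_2+K_1)\cdot(A_1,K_2)$. Its law is $(5/8,1/8,1/8,1/8)$, and
$H(\bZ)/2=0.774\ldots$. (That two copies of the CHSH game can be won with
probability $5/8$ was observed in \cite{BCHKP}.) We have not determined
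$C(q)$ for any even $q$, nor whether $C(2^r)\to1$ as $r\to\infty$.
}
\end{remark}

\end{document}
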